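# Strong Chain Rules for Min-Entropy by Overwriting Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-entropy has no exact chain rule. Skórski's theorem offers a substitute: for $t$ random variables over a finite alphabet $\mathcal X$, a few spoiled bits make every block nearly flat given the earlier blocks, except with probability $\epsilon$.

We give a short proof from first principles. Go through the blocks from last to first, overwrite each one by the rounded surprise of the current string, and spoil the string that remains. Recording a second rounded number per block gives flatness in both senses found in the original paper: for the initial distribution, and for the distribution conditioned on the spoiled bits. The original argument establishes only the first.

For flatness within a factor $2^{2\delta}$ we spoil $t\cdot O(\log\log|\mathcal X|+\log\log(1/\epsilon)+\log(1/\delta))$ bits, which removes the term $t\log t$ from the original bound. For fixed $\epsilon$ and $\delta$, flatness in the conditioned sense alone costs $t\log\log|\mathcal X|+O(t)$ bits, and this is optimal in the worst case up to $O(t)$.

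**Keywords:** min-entropy, chain rule, block sources, spoiling knowledge, uniformization

## I. Introduction

### A. Strong vs Weak Chain Rules

Shannon entropy splits exactly, as $H(X,Y)=H(Y)+H(X|Y)$. For worst-case conditional min-entropy only "$\ge$" survives, because the likeliest value of $Y$ need not be the one that makes $X$ easiest to guess. The obstacle disappears when all nonzero conditional probabilities are about equal. Skórski [Sko17, Theorem 1] proposed to reach this situation by cutting almost all of the support of a source $X=(X_1,\dots,X_t)$ into a few parts, and revealing the part $B$ that contains $X$.

### B. Need for Flatness after Conditioning

Let $p$ be the law of $X$, and let $p_B$ be its law given $X\in B$. Flatness on $B$ can mean two things.

- *Unconditioned flatness:* for each $i$, $p(x_i|x_{<i})$ is nearly constant over $x\in B$.
- *Conditioned flatness:* for each $i$, $p_B(x_i|x_{<i})$ is nearly constant over $x\in B$.

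The inequality displayed in Skórski's theorem is the first property. The wording of the theorem, the end of its proof and its applications concern the second. The first does not imply the second, and the partition in [Sko17] can violate the second (Example 1). We therefore prove both, for the same partition.

### C. Our Contribution

**Theorem (informal).** *Let $X_1,\dots,X_t$ be arbitrarily correlated random variables over a finite alphabet $\mathcal X$, and let $0<\epsilon<1$. There are disjoint parts, of total probability at least $1-\epsilon$, such that*

*(a) a part can be named with $t\cdot O(\log\log|\mathcal X|+\log\log(1/\epsilon))$ bits;*

*(b) every part is flat within a constant factor, in both senses.*

Theorem 1 gives the precise statement. Its proof consists of one recursive definition and three short checks.

#### Our Tools

*Rounding surprises.* Grouping outcomes by their rounded log-probability is the standard way to flatten a single variable. Revealing the group is an instance of spoiling knowledge [BBCM95].

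*Overwriting.* We round the surprise of the whole current string, and write the result over its last untouched block:

$$(X_1,X_2,X_3)\to(X_1,X_2,S_3)\to(X_1,S_2,S_3)\to(S_1,S_2,S_3).$$

Every string in this chain determines the final string $S$. So the number rounded at step $i$ is already the joint surprise of the prefix $X_{\le i}$ and *all* of $S$. This is exactly the quantity that conditioned flatness requires us to control.

### D. Related Works

The proof in [Sko17] places the vector of block surprises in a simplex, covers the simplex by small balls, and quotes a bound on the covering number. Our argument needs no geometry and no quoted result. An earlier approximate chain rule for min-entropy, also based on extra conditioning, appears in [D+15].

The closest arguments for conditioned flatness come from geometric measure theory, where measures on trees are decomposed into uniform pieces. The method is due to Bourgain [Bou10, §2] and to Keleti and Shmerkin [KS19, §3.1]. **The idea of working from the last level to the first comes from these works.** We compare with two recent versions.

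- Cohen and Dyatlov [CD26, §2] treat arbitrary measures on words. They show that pruning preserves uniformity at deeper levels, prove a pigeonhole lemma, and extract one uniform piece by an induction that tracks the surviving mass (Lemmas 2.1–2.3). To decompose a subset of the line, they repeat the extraction and bound the number of rounds (Lemma 2.10). Overwriting produces all parts in one pass, so the pigeonholing, the mass tracking and the outer iteration disappear. The pruning lemma reduces to the fact that each string determines the next.
- Burstein, Iosevich and Yavicoli [BIY26, Lemma 4.1], following a lemma that they credit to OpenAI, classify leaves by their masses and branching histories. Like ours, this is a direct labelling. The masses of inner nodes must then be recovered from the labels, and are obtained up to a small power of the scale. Our labels are the rounded masses themselves. There is no branching to count, no recovery step, and no error that grows with $t$.

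Partitions that are uniform for all groups of coordinates, rather than for prefixes, are studied by Alon et al. [ANSTV07]. We do not need that stronger property.

### E. Applications

Theorem 1 gives a two-sided chain rule along prefixes, with error $2\delta$. This suffices for the application considered in [Sko17], that sampling blocks roughly preserves the min-entropy rate [NZ96, Vad03]. The loss in rate from spoiling is small when the alphabet is large.

### F. Organization

Section II fixes notation, and Section III records the one fact about surprises that we use. Section IV proves the theorem and then gives two examples and a lower bound. Section V treats sampling, and Section VI concludes.

## II. Preliminaries

### A. Basic Notation

We write $\log$ for the binary logarithm. Inside $O(\cdot)$, each logarithmic term is read as at least $1$.

The source $X=(X_1,\dots,X_t)$ has law $p$ on $\mathcal X^t$, where $2\le|\mathcal X|<\infty$. We take the support of $p$ as the probability space, so every point has positive mass. For a nonempty subset $B$ of the support, $p_B$ is $p$ conditioned on $B$.

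Put $x_{\le i}=(x_1,\dots,x_i)$ and $x_{<i}=x_{\le i-1}$. For a law $q$ on $\mathcal X^t$, let $q(x_{\le i})$ be the probability of the prefix $x_{\le i}$. Thus $q(x_{\le0})=1$ and

$$q(x_i|x_{<i})=q(x_{\le i})/q(x_{\le i-1}).\tag{1}$$

### B. Surprises, Entropies

**Definition 1 (Surprise).** The surprise $r(Z)$ of a random variable $Z$ is the random variable that equals $-\log\Pr[Z=z]$ when $Z=z$. In particular, $r(Z)$ is a function of $Z$.

**Definition 2 (Min-entropies [DORS08]).** Let $H_\infty(Z)=-\log\max_z\Pr[Z=z]$. The worst-case and average conditional versions are

$$H_\infty(Z|Y)=\min_y H_\infty(Z|Y=y),\qquad \widetilde H_\infty(Z|Y)=-\log\mathbb E_{y\leftarrow Y}\,2^{-H_\infty(Z|Y=y)},$$

where $y$ ranges over the support of $Y$. A set $B$ in the condition means that the entropy is computed under $p_B$.

### C. Samplers

**Definition 3 (cf. [Vad03]).** A random $\ell$-element set $I\subseteq\{1,\dots,t\}$ is a $(\theta,\gamma)$-sampler if every $f:\{1,\dots,t\}\to[0,1]$ satisfies

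$$\Pr\Big[\frac1\ell\sum_{i\in I}f(i)<\frac1t\sum_{i=1}^tf(i)-\theta\Big]\le\gamma.$$

## III. Auxiliary Lemma

**Lemma 1 (Processing does not increase surprise).** *If $Z'$ is a function of $Z$, then $0\le r(Z')\le r(Z)$ at every point.*

*Proof.* If $Z'=g(Z)$, then $\Pr[Z=z]\le\Pr[Z'=g(z)]\le1$. ∎

## IV. Main Result

### A. Chain Rule

**Theorem 1 (Flat blocks under few spoiled bits).** *Let $X$ have any law $p$ on $\mathcal X^t$, with $\mathcal X$ finite. Let $0<\epsilon<1$ and $\delta>0$, and put*

$$K=\left\lfloor\frac{t\log|\mathcal X|+\log(1/\epsilon)}{\delta}\right\rfloor.$$

*There is a family $\mathcal B$ of disjoint nonempty subsets of the support of $p$ with the following properties.*

*(a) $|\mathcal B|\le\binom{K+t}{t}^2$. In particular,*

$$\log|\mathcal B|\le 2t\log\big(e(1+K/t)\big)=t\cdot O\big(\log\log|\mathcal X|+\log\log(1/\epsilon)+\log(1/\delta)\big).$$

*(b) $\sum_{B\in\mathcal B}p(B)\ge1-\epsilon$.*

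*(c) For all $B\in\mathcal B$, $x,x'\in B$ and $1\le i\le t$, and for both $q=p$ and $q=p_B$,*

$$2^{-2\delta}\le\frac{q(x_i|x_{<i})}{q(x'_i|x'_{<i})}\le2^{2\delta}.$$

This contains [Sko17, Theorem 1] in either reading. The bound there has $\log(t/\delta)$ in place of $\log(1/\delta)$.

**Remark 1 (One kind of flatness).** The labels in (3) below have two entries, one for each choice of $q$. If (c) is wanted for only one choice, omit the other entry. The same proof then gives $|\mathcal B|\le\binom{K+t}{t}$.

**Corollary 1 (Entropies along prefixes).** *Let $\mathcal B$ be as in Theorem 1. For $B\in\mathcal B$ and $1\le i\le t$, put $h_i=H_\infty(X_i|X_{<i},B)$. Then*

*(a) $h_i\le H_\infty(X_{\le i}|B)-H_\infty(X_{<i}|B)\le h_i+2\delta$;*

*(b) $h_i\le\widetilde H_\infty(X_i|X_{<i},B)\le h_i+2\delta$.*

*Proof of Corollary 1.* The maximum of $p_B(x_i|x_{<i})$ over $x\in B$ is $2^{-h_i}$. Hence Theorem 1(c) gives

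$$2^{-h_i-2\delta}\le p_B(x_i|x_{<i})\le2^{-h_i}\qquad\text{for all }x\in B.$$

For (a), multiply by $p_B(x_{<i})$ and maximize over $x\in B$. For (b), maximize over $x_i$ and average over $x_{<i}$. ∎

***Proof of Theorem 1.*** For $i=t,t-1,\dots,1$ in turn, define

$$W_i=(X_1,\dots,X_i,S_{i+1},\dots,S_t),\tag{2}$$

$$S_i=\big(\lfloor r(X_{\le i})/\delta\rfloor,\ \lfloor r(W_i)/\delta\rfloor\big).\tag{3}$$

Put $S=W_0=(S_1,\dots,S_t)$. Since $S_i$ is a function of $W_i$, each string in the chain

$$X=W_t\to W_{t-1}\to\dots\to W_0=S\tag{4}$$

determines the next. Both entries of $S_t$ equal $\lfloor r(X)/\delta\rfloor$. Let $\mathcal B$ consist of the nonempty sets $\{S=s\}$ on which this number is at most $K$.

(a) By Lemma 1 and (4), both $r(X_{\le i})$ and $r(W_i)$ are nonnegative and nondecreasing in $i$. So a part is named by two nondecreasing sequences of length $t$ in $\{0,\dots,K\}$. There are $\binom{K+t}{t}\le(e(1+K/t))^t$ such sequences.

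(b) At an uncovered point $x$ we have $r(X)\ge(K+1)\delta$, so $p(x)<\epsilon|\mathcal X|^{-t}$. There are at most $|\mathcal X|^t$ such points.

(c) By (4), $W_i$ determines $S$. Hence $W_i$ and $(X_{\le i},S)$ determine each other. At a point $x\in B$ we therefore have

$$2^{-r(X_{\le i})}=p(x_{\le i}),\qquad 2^{-r(W_i)}=\Pr[X_{\le i}=x_{\le i},\,X\in B]=p(B)\,p_B(x_{\le i}).$$

As $S_i$ is constant on $B$, each of $p(x_{\le i})$ and $p_B(x_{\le i})$ varies over $B$ by a factor of at most $2^\delta$. This also holds for $i=0$, where both equal $1$. Now apply (1). ∎

### B. Two Examples

The proof of the theorem is complete. The first example explains why the labels need their second entry.

**Example 1 (Unconditioned flatness is not enough).** Let $X_1$ be a fair bit. If $X_1=0$, let $X_2$ be uniform on $\{1,\dots,m\}$. If $X_1=1$, let $X_2=1$ with probability $1/m$, and $X_2=0$ otherwise.

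The $m+1$ points with $x_2\ne0$ have block probabilities $(1/2,\,1/m)$. The remaining point has $(1/2,\,1-1/m)$. For fixed $\delta$ and large $m$, grouping by block surprises as in [Sko17] makes the former points a part $B$. Yet

$$\frac{\Pr[X_1=0\mid B]}{\Pr[X_1=1\mid B]}=m.$$

The step that fails is in the proof of [Sko17, Claim 4], which asserts that conditioning on $B$ shifts every block surprise by a constant.

The second example explains why Corollary 1 is stated for prefixes.

**Example 2 (Other sets of earlier blocks).** Let $X_1,X_2$ be independent and uniform over a field with $n$ elements, and let $X_3=X_1X_2$. The whole support, taken as one part, is exactly flat in both senses. However, $H_\infty(X_3|X_2)=0$, whereas

$$\widetilde H_\infty(X_3|X_2)=-\log\Big(\frac1n+\frac{n-1}{n^2}\Big)\ge\log n-1.$$

So the extension to arbitrary sets of earlier blocks, stated in [Sko17, Corollary 1], does not follow from the theorem in either reading. We neither claim nor use it.

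### C. A Lower Bound

For fixed $\epsilon$ and $\delta$, Remark 1 gives conditioned flatness with $t\log\log|\mathcal X|+O(t)$ bits. In the worst case, no other partition saves more than $O(t)$ of them.

**Proposition 1.** *Let $X_1,\dots,X_t$ be independent on $\{1,\dots,n\}$, each with law $\mu(j)=1/(\lambda j)$, where $\lambda=\sum_{j\le n}1/j$. Every family $\mathcal B$ that satisfies Theorem 1(b), and Theorem 1(c) for $q=p_B$, has*

$$|\mathcal B|\ge(1-\epsilon)\Big(\frac{\ln n}{e\,2^{2\delta}}\Big)^t.$$

*Proof.* Put $c=2^{2\delta}$. Let $\nu$ be a law on $\{1,\dots,n\}$ whose nonzero values are within a factor $c$ of each other, and let $F(j)=\nu(1)+\dots+\nu(j)$. On the support of $\nu$ we have $F(j)\le cj\,\nu(j)$, that is, $\nu(j)/\mu(j)\ge\lambda F(j)/c$. Summing over this support,

$$\sum_j\nu(j)\ln\frac{\nu(j)}{\mu(j)}\ \ge\ \ln\frac\lambda c+\sum_j\nu(j)\ln F(j)\ \ge\ \ln\frac\lambda c-1,\tag{5}$$

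because the last sum is an upper Riemann sum for $\int_0^1\ln u\,du=-1$.

For $x\in B\in\mathcal B$ we have

$$\frac1{p(B)}=\frac{p_B(x)}{p(x)}=\prod_{i=1}^t\frac{p_B(x_i|x_{<i})}{\mu(x_i)}.$$

Take logarithms, average under $p_B$, and apply (5) to each law $\nu=p_B(\cdot|x_{<i})$. This gives $p(B)\le(ec/\lambda)^t$. The claim follows from (b) and $\lambda\ge\ln n$. ∎

## V. Applications

We follow the splitting and recombination argument of [Sko17, Section V], using the chain rule only along prefixes.

**Theorem 2 (Sampling and entropy rate; cf. [NZ96, Vad03]).** *Suppose $H_\infty(X)\ge\alpha t\log|\mathcal X|$. Let $\mathcal B$ be as in Theorem 1, and let $I$ be an $\ell$-element $(\theta,\gamma)$-sampler independent of $X$. With probability at least $1-2\epsilon-\gamma$ over $(X,I)$, the source lies in a part $B\in\mathcal B$ such that, for these fixed $B$ and $I$,*

$$\frac{H_\infty(X_I|B)}{\ell\log|\mathcal X|}\ \ge\ \alpha-\theta-\frac{2t\delta+\log(|\mathcal B|/\epsilon)}{t\log|\mathcal X|},$$

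*where $X_I=(X_i)_{i\in I}$.*

*Proof.* Except with probability $2\epsilon$, the source lies in a part $B$ with $p(B)\ge\epsilon/|\mathcal B|$. Fix such a part. Summing Corollary 1(a) over $i$ and using $p_B\le p/p(B)$, we get

$$\sum_{i=1}^th_i\ \ge\ H_\infty(X|B)-2t\delta\ \ge\ \alpha t\log|\mathcal X|-\log(|\mathcal B|/\epsilon)-2t\delta.$$

Next consider any fixed $I$ and $i\in I$. Under $p_B$, the probability of a value of $X_i$ given the earlier sampled blocks is an average of numbers $p_B(x_i|x_{<i})$. It is therefore at most $2^{-h_i}$. Multiplying over $i\in I$ gives

$$H_\infty(X_I|B)\ge\sum_{i\in I}h_i.$$

Since $I$ is independent of $X$, we may apply Definition 3 to $f(i)=h_i/\log|\mathcal X|\in[0,1]$. Together with the two displays, this gives the claim. ∎

## VI. Conclusion

Overwriting the blocks from last to first by rounded surprises proves Skórski's theorem directly, with flatness both before and after conditioning and with a smaller bound on the spoiled bits. For conditioned flatness with fixed $\epsilon$ and $\delta$, the one-entry version of the construction is optimal in the worst case up to $O(1)$ bits per block.
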